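# How Much Can Privacy Worsen Fairness in Selection Problems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khalili, Zhang, Abroshan and Sojoudi showed that selecting $m$ of $n$ applicants with the exponential mechanism is fairer than taking the top $m$, provided that the privacy parameter $\epsilon$ is below an unspecified, distribution-dependent level. We determine how far this guarantee extends. Suppose that two groups have the same size and the same distribution of merit, and that one group's scores are lowered by a constant. The exponential mechanism is at least as fair as top-$m$ selection, for every pool size and merit distribution, if and only if $\epsilon\le w_m:=2\int_0^\pi\sin^m x\,dx$. These thresholds are $4,\pi,8/3,\dots$. In the worst case the mechanism multiplies the gap between the groups by exactly $\epsilon/w_m$. This holds for demographic parity and, in the limit of large pools, for equal opportunity. No equally accurate private mechanism that sees only the scores has a smaller worst-case factor. When $m$ and $n/m$ are large, the factor for demographic parity is asymptotic to $\min\{\epsilon,2\ln(n/m)\}\sqrt{m/(8\pi)}$. We also find the sharp factor under monotone likelihood ratios.

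## 1 Introduction

Employers, lenders and colleges often fill a fixed number of positions using scores from a trained model. The scores may be biased against a group, and the list of selected applicants may leak them. Randomizing the selection addresses the leak. It is natural to hope that it also dilutes the bias.

Khalili et al. (2021) made this hope precise for the exponential mechanism of McSherry and Talwar (2007). Let $\gamma(\epsilon)$ be the gap between two groups at privacy level $\epsilon$, and let $\gamma_\infty$ be the gap when the top scores are selected. For one position, their Theorem 3 says that if $\gamma_\infty\ne0$, then $|\gamma(\epsilon)|<|\gamma_\infty|$ for all $\epsilon$ below some $\hat\epsilon$. The proof is by continuity and gives no value of $\hat\epsilon$. Their Theorem 2 covers all $\epsilon$. Among other things, it requires every score except the lowest to be at least as common among the favored group's qualified applicants as among the other group's.

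Noise can also do harm. Top-$m$ selection is affected by a small bias only near its cutoff, whereas the exponential mechanism responds to the bias at every score. We ask how large $\gamma(\epsilon)/\gamma_\infty$ can be.

**Related work.** Privacy is known to have disparate effects in model training (Bagdasaryan et al. 2019) and in decisions based on noisy counts (Tran et al. 2021). Sanyal et al. (2022) show that private, accurate learning can force unfairness on long-tailed data; our Theorem 3 is a statement of this kind for selection. In the other direction, Mangold et al. (2023) bound the additive change in fairness caused by private training, and Makhlouf et al. (2024) study the effect of randomizing the protected attribute. Recent work on selection treats jointly private allocation (Jacobsen and Kohli 2026) and lotteries that are smooth in the scores (Goldberg et al. 2026). We know of no earlier sharp worst-case bound on $\gamma(\epsilon)/\gamma_\infty$.

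Our bias model is the additive analogue of the model of Kleinberg and Raghavan (2018). We count close pairs by cutting the line into cells, an idea familiar from inequalities such as the 123 theorem of Alon and Yuster (1995). Our examples use optimal scalar quantizers (Graf and Luschgy 2000).

**Main contributions.**

- For additive bias between groups of equal size, we find the largest distribution-free value of $\hat\epsilon$ and the exact worst-case ratio (Theorem 1).
- Under monotone likelihood ratios, we prove a sharp bound on the ratio that holds for every $\epsilon$ (Theorem 2).
- We show that changing the private mechanism does not help unless accuracy is given up (Theorem 3).
- We determine the worst-case ratio under additive bias up to a constant for all $\epsilon$ and $m\le n/2$, and with the sharp constant when $m$ and $n/m$ grow (Theorem 4).

Section 2 gives the model. Section 3 states the first three theorems and Section 4 the fourth. Section 5 evaluates the bounds. All proofs are in the appendix.

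## 2 Model

There are $n$ applicants and $m$ positions, with $1\le m<n$. Put $\alpha=m/n$. Each applicant has a score $R\in[0,1]$, a group $A\in\{0,1\}$ and a hidden qualification $Y\in\{0,1\}$. The triples are i.i.d. and $R$ takes finitely many values. We call their law an *instance*.

### 2.1 Private selection

A mechanism maps the score vector to a random $m$-element set $S$. It is $\epsilon$-differentially private if changing one score changes the probability of each output by a factor of at most $e^\epsilon$.

The exponential mechanism $\mathscr B_\epsilon$ outputs $S$ with probability proportional to $\exp(\frac\epsilon2\sum_{i\in S}R_i)$. It is $\epsilon$-differentially private. The non-private rule $\mathscr B$ takes the top $m$ scores and breaks ties uniformly.

### 2.2 Fairness and accuracy metrics

For a uniformly random applicant $i$, let $\tau_a=\Pr\{i\in S\mid A_i=a,Y_i=1\}$. The *equal opportunity gap* of a mechanism $\mathscr M$ is $\gamma(\mathscr M)=\tau_0-\tau_1$. Demographic parity is the special case $Y\equiv1$.

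The *accuracy* $\theta(\mathscr M)$ is the expected fraction of $S$ that is qualified. We write $\gamma(\epsilon),\theta(\epsilon)$ for $\mathscr B_\epsilon$ and $\gamma_\infty,\theta_\infty$ for $\mathscr B$. A uniform lottery has accuracy $\theta_0=\Pr\{Y=1\}$.

### 2.3 Bias model

Stochastic dominance between the groups does not bound the ratio. Take $m=1$ and $Y\equiv1$. Give each applicant score $1$ with probability $1-\delta$, and otherwise score $1/2$ in group 0 and score $0$ in group 1. Then $\gamma(\epsilon)$ has order $\delta$, while $0<\gamma_\infty\le\delta^n$. Some structure is therefore needed.

**Definition 1 (Additive bias).** An instance is *additive* if
$$R=Q+\Delta\cdot\mathbf 1\{A=0\},$$
where $0<\Delta\le1$, the *merit* $Q$ lies in $[0,1-\Delta]$, and $(Q,Y)$ is independent of $A$. It is *balanced* if $\Pr\{A=0\}=1/2$, and *monotone* if $\Pr\{Y=1\mid Q\}$ is nondecreasing in $Q$.

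**Definition 2 (Amplification).** $\Lambda(n,m,\epsilon)$ is the supremum of $\gamma(\epsilon)/\gamma_\infty$ over balanced additive instances with $Y\equiv1$.

Give each applicant an independent uniform tie-breaker. The *score rank* $U$ of an applicant is the probability that a fresh applicant beats her on score, with ties resolved by the tie-breakers. Her *merit rank* is defined in the same way from merit. Both ranks are uniform on $[0,1]$, and small ranks are good. Let $u(s)$ be the probability of being qualified at merit rank $s$.

The rule $\mathscr B$ selects an applicant when $U<T$, where her *cutoff* $T$ is the $m$-th smallest score rank among the others. The cutoff has the log-concave density
$$g(t)=\frac{t^{m-1}(1-t)^{n-m-1}}{\mathrm{Beta}(m,n-m)}.$$

## 3 Analysis

### 3.1 When privacy improves fairness

The first step is to show that no merit distribution can hide an additive bias from top-$m$ selection.

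**Lemma 1.** Consider a balanced additive instance. If merit varies by at most $L$ over an interval $I$ of merit ranks, then
$$\theta_0\gamma_\infty\ \ge\ \frac{\Delta}{2(L+\Delta)}\Big(\int_I\sqrt{ug}\Big)^2 .$$
In particular, $\theta_0\gamma_\infty\ge\frac\Delta2\big(\int_0^1\sqrt{ug}\big)^2$.

Define
$$w_j=2\int_0^\pi\sin^jx\,dx,\qquad \kappa=\frac{w_m\,w_{n-m}}{w_{n-1}}.$$
The sequence $w_j$ decreases and $w_j\sim\sqrt{8\pi/j}$. Hence $\kappa\ge w_m$, and $\kappa/w_m\to1$ as $n/m\to\infty$.

**Theorem 1.**

1. For all $1\le m<n$ and $\epsilon>0$,
$$\frac{\epsilon}{\kappa\,(1-\alpha+\alpha e^{\epsilon/2})}\ \le\ \Lambda(n,m,\epsilon)\ \le\ \frac\epsilon\kappa .$$
Consequently $\sup_n\Lambda(n,m,\epsilon)=\lim_{n\to\infty}\Lambda(n,m,\epsilon)=\epsilon/w_m$.
2. Fix $m$, $\epsilon$ and $\theta_0\in(0,1]$. The supremum of $\gamma(\epsilon)/\gamma_\infty$ over balanced, monotone, additive instances with $\Pr\{Y=1\}=\theta_0$ tends to $\epsilon/w_m$ as $n\to\infty$.

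**Corollary 1.** The inequality $\gamma(\epsilon)\le\gamma_\infty$ holds for every $n$ and every balanced additive instance with $Y\equiv1$ if and only if $\epsilon\le w_m$.

In the worst instances, applicants near the cutoff are thinly spread over the whole score range. Likelihood ratio assumptions limit this behavior. The next theorem does not assume additive bias or equal group sizes. Its first hypothesis is Assumption 1 of Khalili et al.

**Theorem 2.** Suppose that $\Pr\{Y=1\mid R=r\}$ and $\Pr\{A=0\mid R=r,Y=1\}$ are nondecreasing in $r$. Then for every $\epsilon$,
$$0\le\gamma(\epsilon)\le\frac{n-m}{n-m\,\theta_\infty/\theta_0}\;\gamma_\infty .$$
For every $n$, $m$ and $\theta_0$, there are such instances and values of $\epsilon$ for which $\gamma(\epsilon)$ divided by this upper bound is arbitrarily close to 1.

The factor is the rejection rate of qualified applicants under a lottery, divided by their rejection rate under $\mathscr B$. It equals 1 for demographic parity, and it is close to 1 when qualified applicants far outnumber the positions.

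### 3.2 A lower bound for all private mechanisms

The next theorem applies even to mechanisms designed with full knowledge of the instance.

**Theorem 3.** Fix $m$, $\epsilon>0$, $\theta_0\in(0,1)$ and $\eta>0$. For all large $n$ there is a balanced, monotone, additive instance with $\Pr\{Y=1\}=\theta_0$ and $\theta_\infty\ge1-\eta$ on which every $\epsilon$-differentially private mechanism $\mathscr M$ satisfies the following.

1. If $\theta(\mathscr M)\ge\theta(\epsilon)$, then $\gamma(\mathscr M)\ge(\theta_0\epsilon/w_m-\eta)\,\gamma_\infty$.
2. If $\theta(\mathscr M)\ge\theta_0+\eta$, then $\gamma(\mathscr M)\ge\gamma_\infty/\eta$.

Letting $\theta_0\to1$ in part 1 shows that no equally accurate private mechanism has a better threshold than $w_m$. Part 2 shows that a fixed gain over the lottery can force unbounded amplification, even though the non-private rule is almost perfectly accurate.

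## 4 Choosing many applicants

For a fixed pool, the bound $\epsilon/w_m$ is loose when $\epsilon$ is large. The amplification stops growing at $\epsilon$ of order $\ln(n/m)$.

**Theorem 4.** There are absolute constants $c,C>0$ for which the following hold.

1. Let $m\le n/2$ and $\Phi=\sqrt m\,\min\{\epsilon,\ln(n/m)\}$. Then $\Lambda(n,m,\epsilon)\ge c\,\Phi$. Conversely, consider any additive instance in which each group has probability at least $p>0$ and $u\ge u_0>0$. Then
$$\gamma(\epsilon)\le \frac{C\,\Phi}{p\,u_0}\,\gamma_\infty .$$
2. As $m\to\infty$ and $n/m\to\infty$, uniformly in $\epsilon>0$,
$$\Lambda(n,m,\epsilon)=(1+o(1))\,\min\{\epsilon,\,2\ln(n/m)\}\,\sqrt{\frac m{8\pi}} .$$

In particular, with one position the worst privacy level multiplies the gap by $\Theta(\log n)$.

## 5 Numerical examples

The thresholds in Corollary 1 are as follows.

| $m$ | 1 | 2 | 3 | 4 | 10 | 100 |
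|---|---|---|---|---|---|---|
| $w_m$ | $4$ | $\pi$ | $8/3$ | $3\pi/4$ | $1.55$ | $0.50$ |

With $n=10^4$, $m=100$ and $\epsilon=2$, Theorem 1 puts the worst-case amplification between $3.9$ and $4.0$. Under the hypotheses of Theorem 2 with $n=10$, $m=1$ and $\theta_0=0.7$, no privacy level increases the gap by more than 5%.

## 6 Conclusion

Under additive bias, privacy is guaranteed not to worsen fairness only up to $\epsilon=w_m$, which shrinks like $1/\sqrt m$. Beyond that level, every equally accurate private mechanism can make the gap larger. Our exact constants for additive bias require groups of equal size, and for other sizes we give only an upper bound with an unspecified constant. Our lower bound does not cover mechanisms that observe the protected attribute.

## Appendix

### Preliminaries

Put $\beta=\epsilon/2$. We use Chebyshev's inequality for monotone functions and three published facts.

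- **(F1)** If $X$ has density $f$ on $\mathbb R$ and finite variance, then $J\cdot\min_{|\mathcal C|=J}E\,\mathrm{dist}(X,\mathcal C)\to\frac14(\int\sqrt f)^2$ as $J\to\infty$ (Zador's theorem; Graf and Luschgy 2000, Theorem 6.2).
- **(F2)** If $V\ge0$ has a log-concave density, then $EV^2\le2(EV)^2$ (Barlow and Proschan 1975).
- **(F3)** A log-concave density with standard deviation $\sigma$ is at most $1/\sigma$ (Lovász and Vempala 2007).

**The private rule.** Fix the other applicants' scores, and let $e_k$ be the $k$-th elementary symmetric polynomial of their weights $e^{\beta R_j}$. An applicant with score $r$ is selected by $\mathscr B_\epsilon$ with odds $e^{\beta r}e_{m-1}/e_m$. All weights are at least 1, so $me_m\ge(n-m)e_{m-1}$. Her selection probability is therefore at most
$$\bar q=\frac{\alpha e^\beta}{1-\alpha+\alpha e^\beta}.$$

In an additive instance, fix her merit as well. Let $P$ and $P'$ be her selection probabilities in groups 0 and 1. Their odds ratio is $e^{\beta\Delta}$, so
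$$P-P'=(1-e^{-\beta\Delta})P(1-P')=(e^{\beta\Delta}-1)P'(1-P).\tag{1}$$
Averaging gives
$$(1-e^{-\beta\Delta})(1-\bar q)\,\tau_0\ \le\ \gamma(\epsilon)\ \le\ \beta\Delta\,\tau_0.\tag{2}$$

Also, $P$ is a fixed concave function of $P'$. By Jensen's inequality the odds ratio of $\tau_0$ to $\tau_1$ is at most $e^{\beta\Delta}$, that is, $\int_{\tau_1}^{\tau_0}\frac{dv}{v(1-v)}\le\beta\Delta$. The integrand is convex, so with $\tau=(\tau_0+\tau_1)/2$,
$$\gamma(\epsilon)\le\beta\Delta\,\tau(1-\tau).\tag{3}$$

**The non-private rule.** Let $x(t)$ be the score at score rank $t$, and $y(s)$ the merit at merit rank $s$. Both are nonincreasing, and $y\le x\le y+\Delta$. Put
$$a(t)=\Pr\{U\le t\mid A=1\},\qquad b(t)=\Pr\{U\le t\mid A=0\}.$$
In an additive instance $a\le b$. An applicant beats cutoff $t$ when her merit rank is below $a(t)$ in group 1, or below $b(t)$ in group 0. Thus
$$\theta_0\gamma_\infty=\int_0^1 g(t)\int_{a(t)}^{b(t)}u(s)\,ds\,dt.\tag{4}$$

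In a balanced instance $a+b=2t$, so $b-a$ is 2-Lipschitz. It vanishes at every rank across which merit drops by more than $\Delta$. If $\mathcal C$ is a set of such ranks, then
$$\theta_0\gamma_\infty\le2E\,\mathrm{dist}(T,\mathcal C).\tag{5}$$

### Proofs

**Proof of Lemma 1.** Call merit ranks $s<s'$ *close* if $y(s)-y(s')<\Delta$. Take a close pair and put $t=(s+s')/2$. We claim that $a(t)\le s<s'\le b(t)$.

Otherwise, since $a(t)+b(t)=s+s'$, we have both
$$s<a(t)\le\Pr\{Q\ge x(t)\}\quad\text{and}\quad s'>b(t)\ge\Pr\{Q>x(t)-\Delta\}.$$
Then $y(s)\ge x(t)$ and $y(s')\le x(t)-\Delta$, which contradicts closeness.

The inner integral in (4) equals
$$\int_0^{b(t)-a(t)}\frac{u(t-z/2)+u(t+z/2)}2\,dz .$$
Substitute $s=t-z/2$ and $s'=t+z/2$, which has Jacobian 1. By the claim, the domain of integration contains every close pair. The AM–GM inequality for $u$ and the log-concavity of $g$ give
$$\theta_0\gamma_\infty\ge\iint_{\text{close}}\frac{u(s)+u(s')}2\,g\Big(\frac{s+s'}2\Big)\ge\iint_{\text{close}}\sqrt{u(s)g(s)}\,\sqrt{u(s')g(s')} .$$

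Cover the merits occurring on $I$ by at most $L/\Delta+1$ half-open intervals of length $\Delta$. This partitions $I$ into sets $I_j$ within which all pairs are close. The last integral is at least $\frac12\sum_j(\int_{I_j}\sqrt{ug})^2$, and Cauchy–Schwarz finishes the proof. For the final assertion take $L=1-\Delta$. ∎

**Proof of Theorem 1.** We have $w_j=2^{j+1}\Gamma(\frac{j+1}2)^2/j!$, and so
$$\Big(\int_0^1\sqrt g\Big)^2=\frac{\mathrm{Beta}(\frac{m+1}2,\frac{n-m+1}2)^2}{\mathrm{Beta}(m,n-m)}=\kappa\,\alpha(1-\alpha).\tag{6}$$
For every balanced additive instance, Lemma 1 and (3) give
$$\frac{\gamma(\epsilon)}{\gamma_\infty}\le\frac{\epsilon\,\theta_0\,\tau(1-\tau)}{(\int\sqrt{ug})^2}.\tag{7}$$

*Part 1.* If $Y\equiv1$, then $u=\theta_0=1$ and $\tau=\alpha$. So (6) and (7) give the upper bound.

For the lower bound, let $\mathcal C\subset(0,1)$ be an optimal $J$-point set for $T$ in (F1). It cuts the merit ranks into $J+1$ intervals. Give these the merits $j/(J+1)$ for $j=J,\dots,0$, and put $\Delta=1/(J+2)$. By (5), (6) and (F1), as $J\to\infty$,
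$$\gamma_\infty\le(1+o(1))\,\Delta\kappa\alpha(1-\alpha)/2 .$$
By (2) and $\tau_0\ge\alpha$, we have $\gamma(\epsilon)\ge(1-o(1))\beta\Delta\alpha(1-\bar q)$. Dividing gives the lower bound.

*Part 2.* The lower bound follows from part 1 by taking $Y$ independent of everything else.

For the upper bound, put $\delta=n^{-1/2}$ and $u^*=u(\delta)$. Since $u$ is nonincreasing, $u^*\ge\theta_0-\delta$. The quantity $\theta_0\tau$ is the probability of being both qualified and selected, so
$$\theta_0\tau\le u^*\alpha+\delta\bar q=(1+o(1))\,u^*\alpha .$$
Next, $\int_\delta^1\sqrt g\le\Pr\{T>\delta\}^{1/2}=e^{-\Omega(\sqrt n)}$. Hence by (6),
$$\Big(\int\sqrt{ug}\Big)^2\ge u^*\Big(\int_0^\delta\sqrt g\Big)^2=(1-o(1))\,u^*\alpha w_m .$$
Both estimates are uniform over instances. Substitute them into (7). ∎

**Proof of Theorem 2.** Let $\rho(t)$ and $\rho_\infty(t)=\int_0^tg$ be the rejection probabilities at score rank $t$ under $\mathscr B_\epsilon$ and $\mathscr B$. Both are nondecreasing. Put
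$$G(t)=\int_0^t\rho_\infty,\qquad D(t)=G(t)/t,\qquad\Psi(t)=t^2/G(t).$$
Then $D$ is nondecreasing and $D(1)=1-\alpha$.

*Step 1: $\Psi$ is convex.* Differentiation gives
$$G(t)^3\,\Psi''(t)=2\Big(\int_0^tsg(s)\,ds\Big)^2-t^2g(t)\int_0^t(t-s)g(s)\,ds.\tag{8}$$

First replace $g$ by an exponential $f(s)=Ke^{\lambda s}$. Then $1/\Psi(t)=K\int_0^1(1-v)e^{\lambda tv}dv$, so
$$\Psi''=\lambda^2\Psi\cdot\big(2(EV)^2-EV^2\big),$$
where $V$ has density proportional to $(1-v)e^{\lambda tv}$ on $[0,1]$. By (F2), the right side of (8) is nonnegative for every such $f$.

Now fix $t\in(0,1)$. Choose an exponential $f$ with $f(t)=g(t)$ and $\int_0^tsf=\int_0^tsg$. By log-concavity, the part of $[0,t]$ where $g\ge f$ is an interval ending at $t$. Since $(t-s)/s$ is decreasing, it follows that $\int_0^t(t-s)(g-f)\le0$. So the right side of (8) is at least as large for $g$ as for $f$.

*Step 2: reduction to one split.* Let $\nu$ be the law of $U$ given $Y=1$. It has a nonincreasing density. The factor in the theorem is
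$$F=\frac{D(1)}{\int\rho_\infty\,d\nu},$$
and $F\ge1$ by Chebyshev's inequality.

The difference of the two groups' qualified rank distributions has a density with respect to $\nu$. By the second hypothesis, this density is a nonincreasing step function with mean zero. Hence $\gamma(\epsilon)$ is a nonnegative combination of terms $\rho^+-\rho^-$. Here $\rho^-$ and $\rho^+$ are the $\nu$-averages of $\rho$ on $[0,z]$ and $(z,1]$, for some $z$ with $0<\nu[0,z]<1$. The gap $\gamma_\infty$ is the same combination of the terms $\rho_\infty^+-\rho_\infty^-$. Each term is nonnegative, and it suffices to compare them for one $z$.

The rule $\mathscr B$ selects as many applicants of rank at most $t$ as possible. So $\int_0^t\rho\ge G(t)$, with equality at $t=1$. Together with the monotonicity of the density of $\nu$, this gives
$$\rho^-\ge\rho_\infty^-,\qquad\rho_\infty^-\le D(z),\qquad\rho^+\le\frac1{1-z}\int_z^1\rho\le\frac{G(1)-G(z)}{1-z}.$$
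For $t>z$, define $d(t)=\frac{G(t)-G(z)}{t-z}-D(z)$. Then
$$\rho^+-\rho^-\le d(1)+\big(D(z)-\rho_\infty^-\big).$$
As $F\ge1$, it remains to prove $d(1)\le F\cdot(\rho_\infty^+-D(z))$.

*Step 3: the comparison.* Direct calculation gives
$$\frac{d(t)}{D(t)}=1-D(z)\,\frac{\Psi(t)-\Psi(z)}{t-z}.$$
By Step 1 this is nonincreasing in $t$, so $d(t)\ge d(1)D(t)/D(1)$. Write the density of $\nu$ as $\int\mathbf 1_{[0,t]}\,d\mu(t)$ with $\mu\ge0$. Then
$$\rho_\infty^+-D(z)=\frac{\int d(t)(t-z)_+\,d\mu}{\int(t-z)_+\,d\mu}\ge\frac{d(1)}{D(1)}\cdot\frac{\int D(t)(t-z)_+\,d\mu}{\int(t-z)_+\,d\mu}\ge\frac{d(1)}{D(1)}\cdot\frac{\int D(t)\,t\,d\mu}{\int t\,d\mu}=\frac{d(1)}F .$$
The last inequality is Chebyshev's, since $D(t)$ and $(t-z)_+/t$ are both nondecreasing.

*Sharpness.* Give unqualified applicants score 0. Give a fraction $\delta$ of the qualified members of group 0 score 1, and all other qualified applicants score $\delta$. Both hypotheses hold. As $\delta\to0$,
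$$\gamma(\epsilon)/\delta\to\bar q-\alpha,\qquad\gamma_\infty/\delta=\int\rho_\infty\,d\nu+o(1),$$
and the last integral does not depend on $\delta$. Finally, $\bar q\to1$ as $\epsilon\to\infty$. ∎

**Proof of Theorem 3.** We fix a large $J$ and then let $n\to\infty$. Let $X$ have the Gamma$(m,1)$ density $f$, for which $(\int\sqrt f)^2=mw_m$. Let $0<k_1<\dots<k_J$ be an optimal set for $X$ in (F1). Put $k_0=0$ and $\Delta=1/(J+3)$. The population has three parts:

- Unqualified applicants have mass $1-\theta_0$ and merit 0.
- Qualified applicants of mass $\theta_0-k_J/n$ are split evenly between merits $0$ and $\Delta$.
- There are $J$ top classes, all qualified, with masses $(k_j-k_{j-1})/n$. Their merits lie in $(2\Delta,1-\Delta]$, decrease in $j$, and are more than $\Delta$ apart.

This defines a balanced, monotone, additive instance.

*The non-private rule.* As $n\to\infty$, the probability that the top classes contain at least $m$ applicants tends to $\Pr\{X\le k_J\}$. This tends to 1 with $J$, so $\theta_\infty\ge1-\eta$. Also $nT\to X$ in distribution, with bounded second moments. By (5) and (F1),
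$$\limsup_{n\to\infty}\frac{\gamma_\infty}\alpha\le(1+o_J(1))\,\frac{\Delta w_m}{2\theta_0}.\tag{9}$$

*Private rules.* Let $q(r)$ be the probability that $\mathscr M$ selects a uniformly random applicant, given that her score is $r$. The mean of $q(R)$ is $\alpha$, so privacy gives $q\le e^\epsilon\alpha$. The top classes therefore contribute $O(n^{-2})$ to each selection rate, uniformly in $\mathscr M$.

Let $\tau$ and $\tau'$ be the selection rates of qualified and unqualified applicants. Reading off the score distributions gives
$$\gamma(\mathscr M)=\frac{q(2\Delta)-q(0)}2+O(n^{-2}),\qquad\tau-\tau'=\frac{q(2\Delta)-q(0)}4+O(n^{-2}).$$
Since $\theta(\mathscr M)-\theta_0=\theta_0(1-\theta_0)(\tau-\tau')/\alpha$, we obtain
$$\frac{\gamma(\mathscr M)}\alpha=\frac{2(\theta(\mathscr M)-\theta_0)}{\theta_0(1-\theta_0)}+O(1/n).\tag{10}$$

For part 1, apply (10) to both $\mathscr M$ and $\mathscr B_\epsilon$. By monotonicity, $\mathscr B_\epsilon$ has $\tau_0\ge\alpha$. So (2) gives
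$$\gamma(\mathscr M)/\alpha\ge1-e^{-\beta\Delta}-O(1/n).$$
Dividing by (9) proves part 1 for large $J$.

For part 2, (10) gives $\gamma(\mathscr M)/\alpha\ge8\eta-O(1/n)$, while the right side of (9) tends to 0 with $J$. ∎

**Proof of Theorem 4.** Put $\lambda=\ln(n/m)$.

*Lower bounds.* Scaling all scores down has the same effect as lowering $\epsilon$, so $\Lambda$ is nondecreasing in $\epsilon$. For part 1, apply Theorem 1 at $\min\{\epsilon,2\lambda\}$, noting that $\kappa=O(1/\sqrt m)$ when $m\le n/2$. For part 2, apply it at $\min\{\epsilon,2(\lambda-\sqrt\lambda)\}$.

For the upper bounds we may assume $Y\equiv1$. Indeed, each gap is an average over merit ranks of a nonnegative function, with weight $u/\theta_0$. Replacing $u$ by 1 changes the ratio of the gaps by a factor of at most $1/u_0$.

*Step 1: close scores near the cutoff force a non-private gap.* For $\ell\ge0$, define
$$\mathcal E(\ell)=\iint\mathbf 1\{|x(s)-x(t)|\le\ell\}\,\min\{g(s),g(t)\}\,ds\,dt .$$
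We claim that
$$\mathcal E(\ell)\le(4\ell/\Delta+6)\,\gamma_\infty.\tag{11}$$

Let $K_j=\{t:x(t)\in[j\Delta,(j+1)\Delta)\}$. Let $p_k=\Pr\{A=k\}$, and let $\varphi_k$ be the density of $U$ in group $k$, so that $p_0\varphi_0+p_1\varphi_1=1$.

The number $b(t)-a(t)$ is the fraction of group 0 that beats cutoff $t$ but would not after losing $\Delta$ points. It is also the fraction of group 1 that misses the cutoff but would beat it after gaining $\Delta$ points. So for $t\in K_j$,
$$b(t)-a(t)\ge\int_{K_j\cap[0,t]}\varphi_0\qquad\text{and}\qquad b(t)-a(t)\ge\int_{K_j\cap[t,1]}\varphi_1 .$$
Weight these bounds by $p_0\varphi_0(t)$ and $p_1\varphi_1(t)$ in (4), and replace $g(t)$ by $\min\{g(s),g(t)\}$. Writing $K_{j,v}=K_j\cap\{g>v\}$ and using Jensen's inequality, we get
$$\gamma_\infty\ge\frac12\int_0^\infty\sum_{j,k}p_k\Big(\int_{K_{j,v}}\varphi_k\Big)^2dv\ge\frac12\int_0^\infty\sum_j|K_{j,v}|^2\,dv .$$
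On the other hand,
$$\mathcal E(\ell)\le\int_0^\infty\sum_{|j-j'|\le\lceil\ell/\Delta\rceil}|K_{j,v}|\,|K_{j',v}|\,dv .$$
The AM–GM inequality now gives (11).

*Step 2: counting applicants on both sides of the cutoff.* Sort the realized scores as $r_1\ge\dots\ge r_n$. Let $N(\ell)$ be the largest $k\in\{0,\dots,m\}$ with $r_{m+1-k}-r_{m+k}\le\ell$. We claim that for each $\ell$ at least one of the following holds:
$$\text{(a)}\quad EN(\ell)\le e\,n\,\mathcal E(\ell),\qquad\qquad\text{(b)}\quad\sqrt m\le100\,n\,\mathcal E(\ell).$$

Let $W=[t_-,t_+]=\{g\ge g_{\max}/e\}$, with midpoint $t_0$. Log-concavity gives $|\{g\ge e^{-k}g_{\max}\}|\le k|W|$ for real $k\ge1$. Integrating over level sets gives $|W|g_{\max}\ge1/2$. The standard deviation of $T$ is at least $\sqrt m/(2n)$, so $g_{\max}\le2n/\sqrt m$ by (F3).

Suppose that $x$ varies by at most $\ell$ on $[t_-,t_0]$ or on $[t_0,t_+]$. Then
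$$\mathcal E(\ell)\ge\frac{|W|^2g_{\max}}{4e}\ge\frac{\sqrt m}{32e\,n},$$
which gives (b). In particular, (b) holds for $\ell=1$.

Suppose instead that $x$ varies by more than $\ell$ on both halves. Let $U_{(k)}$ be the $k$-th smallest score rank.

- If $U_{(m+1)}\ge t_0$, bound $N(\ell)$ by the number of $i\le m$ with $r_i-r_{m+1}\le\ell$. These applicants have cutoff $U_{(m+1)}$.
- Otherwise, bound it by the number of $i>m$ with $r_m-r_i\le\ell$. These applicants have cutoff $U_{(m)}<t_0$.

An applicant's rank is independent of her cutoff, so
$$EN(\ell)\le n\iint\mathbf 1\{|x(s)-x(t)|\le\ell\}\,\big(\mathbf 1\{s<t,\ t\ge t_0\}+\mathbf 1\{s>t,\ t<t_0\}\big)\,g(t)\,ds\,dt .$$
By our supposition, $t_-<s<t$ in the first region and $t<s<t_+$ in the second. In both, unimodality gives $g(s)\ge g(t)/e$. This proves (a).

In either case,
$$E\min\{N(\ell),\sqrt m\}\le100\,n\,\mathcal E(\ell).\tag{12}$$

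*Step 3: positions changed by the noise.* Fix the scores and tie-breakers. Let $H$ be the number of applicants that $\mathscr B_\epsilon$ selects from outside the top $m$. Let $h\in(0,m]$ be its conditional mean.

Exchanging $i$ and $j$ shows that $\Pr\{i\notin S,\ j\in S\}\le e^{-\beta(r_i-r_j)}$. At least $(H-N(\ell))_+^2$ pairs $i\le m<j$ satisfy $i\notin S$, $j\in S$ and $r_i-r_j>\ell$. Hence
$$h\le N(\ell)+\sqrt{mn}\,e^{-\beta\ell/2}.$$
At $\ell_k=(\lambda+2k)/\beta$ this reads $h\le N(\ell_k)+me^{-k}$.

Let $k^*\ge1$ be the least integer with $me^{-k^*}\le h/2$. The integer $N(\ell_{k^*})$ is then at least $\max\{1,h/2\}$, so $\min\{N(\ell_{k^*}),\sqrt m\}\ge\sqrt{h/2}$. Since $h<2me^{1-k^*}$,
$$h\le4\sqrt m\,e^{-k^*/2}\min\{N(\ell_{k^*}),\sqrt m\}.$$
Summing over the possible values of $k^*$ and using (12) gives
$$Eh\le400\,n\sqrt m\,\sum_{k\ge1}e^{-k/2}\,\mathcal E(\ell_k).\tag{13}$$

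*Step 4: part 1.* The two rules disagree on a random applicant with probability $2Eh/n$. Therefore $\gamma(\epsilon)\le\gamma_\infty+2Eh/(np)$.

If $\beta\Delta\le1$, then (1) gives $P-P'\le2\beta\Delta\,P(1-P)$. Here $P(1-P)$ is at most the conditional probability of disagreement. So in all cases
$$\gamma(\epsilon)\le\gamma_\infty+\frac{4\min\{1,\beta\Delta\}}{np}\,Eh.\tag{14}$$
By (11),
$$\min\{1,\beta\Delta\}\,\mathcal E(\ell_k)\le(4\lambda+8k+6)\,\gamma_\infty.\tag{15}$$
As $\lambda\ge\ln2$, inequalities (13)–(15) give $\gamma(\epsilon)\le C\sqrt m\,\lambda\,\gamma_\infty/p$.

Separately, (b) and (11) at $\ell=1$ give $\gamma_\infty\ge\Delta\sqrt m/(1000n)$, and (2) gives $\gamma(\epsilon)\le\beta\Delta\alpha/p$. Hence $\gamma(\epsilon)\le500\,\epsilon\sqrt m\,\gamma_\infty/p$. This proves part 1.

*Step 5: part 2.* In view of Theorem 1, it suffices to show that $\gamma(\epsilon)/\gamma_\infty\le(2+o(1))\lambda/w_m$ for balanced instances. Fix a large integer $k_0$, and let
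$$I=[\alpha-m^{2/3}/n,\ \alpha+m^{2/3}/n].$$
By Cauchy–Schwarz,
$$\Big(\int_{I^c}\sqrt g\Big)^2\le\mathrm{Var}(T)\int_{I^c}\frac{dt}{(t-\alpha)^2}\le\frac{2m^{1/3}}n.$$
So (6) gives $(\int_I\sqrt g)^2\sim\alpha w_m$. Let $L$ be the variation of $x$ on $I$.

Suppose that $L\le\ell_{k_0}$. Merit varies by at most $L+\Delta$ on $I$, so Lemma 1 gives
$$\gamma_\infty\ge\frac{(1-o(1))\,\alpha w_m}{2(L/\Delta+2)}.$$
Also $\gamma(\epsilon)\le\alpha\min\{\beta\Delta,2\}$, by (3) and $\tau_0\le2\alpha$. The ratio is therefore at most $(2+o(1))(\beta L+4)/w_m\le(2+o(1))\lambda/w_m$.

Suppose that $L>\ell_{k_0}$. Realizations with $k^*>k_0$ contribute to $Eh$ at most the terms $k>k_0$ of (13). Realizations with $k^*\le k_0$ have $h\ge2me^{-k_0}$, and hence $N(\ell_{k_0})\ge me^{-k_0}$. Let $\zeta$ be the probability of this last event. These realizations contribute at most $m\zeta$.

- If (a) holds at $\ell_{k_0}$, then Markov's inequality gives $m\zeta\le e^{k_0+1}n\,\mathcal E(\ell_{k_0})$.
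- If (b) holds, put $j=\lceil me^{-k_0}\rceil$. The event requires that $[U_{(m+1-j)},U_{(m+j)}]$ fail to contain $I$. These endpoints have means at distance $\Theta(m/n)$ from $\alpha$, and standard deviations $O(\sqrt m/n)$. So $\zeta=o(1)$.

In both cases $m\zeta=o(\sqrt m)\cdot n\,\mathcal E(\ell_{k_0})$, uniformly in $\epsilon$ and the instance. By (14) and (15),
$$\gamma(\epsilon)/\gamma_\infty\le\big(Ce^{-k_0/2}+o(1)\big)\sqrt m\,\lambda .$$
For a large enough constant $k_0$, this is below $2\lambda/w_m$. ∎
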